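# THE EXACT ORDER OF THE EXPONENTIAL BOUND IN NN-DISCRIMINATION WITH $\ell_p$ DISTANCES, $0<p<1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_n$ be the posterior error probability of the nearest neighbor rule in $R^d$, and let $R$ be its Cover–Hart limit. For the Euclidean and maximum norms, Bai proved that $P(|L_n-R|\ge\epsilon)\le ce^{-bn}$ whenever $X$ is nonatomic. We show that this fails for every $\ell_p$ distance with $0<p<1$ and $d\ge2$, and we determine what replaces it.

Assume that the posterior class probabilities are a.e. continuous and that every cube of side $r$ has probability at most $h(r)$, where $h(r)\downarrow0$ and $h(r)/r^d\uparrow\infty$ as $r\downarrow0$. Then the worst-case exponent has order $\epsilon^2a_n$ for an explicit sequence $a_n=o(n)$. The upper bound holds for all large $n$, and one distribution matches it, for small $\epsilon$, along a subsequence. For $h(r)=r^\alpha$, $0<\alpha<d$, we get $a_n\sim n/(\log\log n)^{d-1}$, and the subsequence is unavoidable. Moreover, $L_n\to R$ a.s. throughout the class if and only if $h(r)\log\log\log\log(1/r)\to0$.

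## 1. INTRODUCTION

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be iid. with values in $\{1,\dots,s\}\times R^d$, $s\ge2$. Write $F$ for the distribution of $X$ and $P_i(x)=P(\theta=i\mid X=x)$. The nearest neighbor (NN) rule assigns to $x$ the label $\theta_n'(x)$ of the closest point $X_n'(x)$ among $X_1,\dots,X_n$, with ties going to the smallest index. If $V_{nj}$ is the set of $x$ for which $X_j$ is chosen, the posterior error probability is

$$L_n=1-\sum_{j=1}^n\int_{V_{nj}}P_{\theta_j}(x)F(dx).\tag{1.1}$$

We study its deviation from the limit $R=1-\sum_iEP_i^2(X)$ found by Cover and Hart (1967).

Fritz (1975) obtained $P(|L_n-R|\ge\epsilon)\le ce^{-b\sqrt n}$ for nonatomic $F$ and a.e. continuous $P_i$. Bai (1985), working with the Euclidean and maximum norms, removed the continuity assumption and reached

$$P(|L_n-R|\ge\epsilon)\le ce^{-bn}.\tag{1.2}$$

The main geometric input of his proof is that $R^d$ splits into finitely many $\omega$-cones, a device also used by Fritz (1975) and Stone (1977).

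It is natural to ask whether (1.2) extends past norms to the distances

$$\|x\|=\Big(\sum_{k=1}^d|x_k|^p\Big)^{1/p},\qquad0<p<1,\tag{1.3}$$

which Aggarwal, Hinneburg and Keim (2001) proposed for NN methods. They differ from the Euclidean norm by a bounded factor. The closest earlier work is Hatko (2015, §3.6), who showed by an example for $p=1/2$ in the plane that the cone lemma fails. Le Donne and Rigot (2015) studied related covering properties. Pestov (2025), extending a construction of Preiss (1979), characterized the complete separable metric spaces in which the Cover–Hart inequality holds for all measurable $P_i$. These results are qualitative and give no bounds on the fluctuations of $L_n$.

We keep Fritz's continuity assumption, under which $EL_n\to R$, and find the exact order of the exponent. In contrast with (1.2), it depends on how far $F$ is from having atoms. From now on $d\ge2$ and the distance is (1.3). Put

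$$Q_F(r)=\sup_xF(x+[0,r]^d),\qquad m(u)=\big(\log\log\max(u,e^e)\big)^{d-1}.$$

A *modulus* is a nondecreasing function $h:(0,1]\to(0,1]$ with $h(0+)=0$ and $h(1)=1$, such that $\Gamma(r)=h(r)/r^d$ is nonincreasing and $\Gamma(0+)=\infty$. Let $\mathcal D(h)$ be the class of distributions of $(\theta,X)$ for which $Q_F\le h$ on $(0,1]$ and the $P_i$ are continuous $F$-a.e. Every nonatomic $F$ has $Q_F(0+)=0$, and so admits the modulus

$$h(r)=\max\Big\{r,\ \sup_{0<u\le1}Q_F(u)\min(1,(r/u)^d)\Big\}.$$

A modulus is continuous, and $m(\Gamma(r))/h(r)$ is nonincreasing from $\infty$ to $1$. For real $\nu\ge1$ we can therefore define $r_\nu$ and $a_\nu$ by

$$\nu h(r_\nu)=m(\Gamma(r_\nu)),\qquad a_\nu=\frac1{h(r_\nu)}=\frac{\nu}{m(\Gamma(r_\nu))}.\tag{1.4}$$

The value $a_\nu$ does not depend on the choice of the root. As $\nu\to\infty$ we have $r_\nu\to0$, $a_\nu\uparrow\infty$ and $a_\nu/\nu\downarrow0$.

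Theorem 3.1 shows that the exponent $bn$ in (1.2) becomes a constant times $\epsilon^2a_n$ on $\mathcal D(h)$. For small $\epsilon$ this order is attained along a subsequence. Here are some cases, where $\log_k$ is the $k$ times iterated logarithm.

| $h(r)$ for small $r$ | order of $a_n$ |
|---|---|
| $r^d\log(1/r)$ | $n/(\log_3n)^{d-1}$ |
| $r^\alpha$, $0<\alpha<d$ | $n/(\log_2n)^{d-1}$ |
| $(\log(1/r))^{-\alpha}$, $\alpha>0$ | $n/(\log n)^{d-1}$ |
| $(\log_2(1/r))^{-\alpha}$, $\alpha>0$ | $n^{\alpha/(\alpha+d-1)}$ |

Thus (1.2) fails in every class $\mathcal D(h)$, even when $F$ has full Hausdorff dimension. In the last row, Fritz's bound holds throughout the class exactly when $\alpha\ge d-1$. In all our examples $\theta$ is independent of $X$.

Bai's starting question was whether $P(L_n\to R)$ is one or zero. For the distances (1.3) both values occur, and Theorem 3.2 gives the exact condition on $h$. Theorem 3.3 shows that for power moduli the exponent $n$ survives at most sample sizes, so the lower bound cannot hold for all $n$.

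The lemmas are in §2. The first two show that a shell with ratio of radii $\Lambda$ needs exactly the order $m(\Lambda)$ of $\omega$-cones. The theorems are stated and proved in §3.

## 2. SOME LEMMAS

Write $|x|=\max_k|x_k|$ and $\gamma=d^{1/p}$, so that $|x|\le\|x\|\le\gamma|x|$. The function $D(x)=\|x\|^p$ satisfies $D(x+y)\le D(x)+D(y)$. The constants $c,c_0,C,C_0,C_1,\dots$ are positive and depend only on $p$ and $d$.

As in Bai (1985), a Borel set $K$ is an *$\omega$-cone* if $\|x-y\|<\max(\|x\|,\|y\|)$ for all $x,y\in K$. An event depending on $n$ is *negligible* if its probability is at most $e^{-b'n}$ for all large $n$, for some $b'>0$ not depending on $n$.

**Lemma 1.** For $r>0$ and $\Lambda\ge1$, the shell $\{r\le|x|\le\Lambda r\}$ can be split into at most $C_0m(\Lambda)$ $\omega$-cones.

**Proof.** Put $\beta=p/d$, $g_0=1$ and

$$g_{i+1}=\min\{g_i/2,\ (g_i/\beta)^{1/(1-p)}\}.$$

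Let $I$ be the first index with $g_I^p\Lambda^{1-p}\le\beta$. Since $g_i\le2^{-i}$ and $1/(1-p)>1+p$, we have $g_{i+1}\le g_i^{1+p}$ for $i\ge C$. Hence $I+1\le C\log\log\max(\Lambda,e^e)$.

Split $[0,1]$ into $[0,g_I]$ and the intervals $(g_{i+1},g_i]$, $i<I$. We claim that if $\xi,\zeta$ lie in the same interval and $1/\Lambda\le t\le1$, then

$$|\xi-t\zeta|^p\le\xi^p+\beta t.\tag{2.1}$$

This is clear if $t\zeta\le2\xi$. Otherwise the left side is at most $t\cdot\zeta^pt^{p-1}$. In $[0,g_I]$ we have $\zeta^pt^{p-1}\le g_I^p\Lambda^{1-p}\le\beta$. In $(g_{i+1},g_i]$, the inequality $\zeta>2\xi$ forces $g_{i+1}<g_i/2$, so $g_i=\beta g_{i+1}^{1-p}$. Then $t>\xi/\zeta$ gives $\zeta^pt^{p-1}\le\zeta\xi^{p-1}\le\beta$. This proves (2.1).

Classify the points $x$ of the shell by the signs of their coordinates (zero counting as positive), by the first $k$ with $|x_k|=|x|$, and by the intervals containing $\xi_l=|x_l|/|x|$, $l\ne k$. There are at most $d2^d(I+1)^{d-1}$ classes. Let $x,y$ be in one class, with $t=|y|/|x|\le1$. By (2.1) and $(1-t)^p\le1-pt$,

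$$\frac{D(x-y)}{|x|^p}\le1-pt+\sum_{l\ne k}\xi_l^p+(d-1)\beta t<\frac{D(x)}{|x|^p}.\qquad\blacksquare$$

**Lemma 2.** For every integer $N\ge1$ there are $w\in(0,1/e)$ with $\log\log(1/w)\le CN^{1/(d-1)}$ and points $z_1,\dots,z_N\in[w,1/2]^d$ such that

$$D(z_i-z_j)\ge\max(D(z_i),D(z_j))+w,\qquad i\ne j.\tag{2.2}$$

No $\omega$-cone contains two of these points, so the order $m(\Lambda)$ in Lemma 1 is best possible.

**Proof.** Put $\tau=d+2+4/\min(p,1-p)$ and $q=(d-1)\lceil N^{1/(d-1)}\rceil$. There are $\binom q{d-1}\ge N$ sequences $v_2<\dots<v_d$ with terms in $\{\tau,\tau^2,\dots,\tau^q\}$. To each one attach the point

$$x_1=\exp\Big(\sum_{l=2}^dv_l\Big),\qquad x_k=\exp\Big(-v_k+\sum_{l>k}v_l\Big),\quad2\le k\le d.$$

Let $x,y$ come from different sequences $(v_l),(v_l')$, and let $k$ be the last index at which these differ. We may assume that $v_k>v_k'$. Writing $v=v_k'$, we have $v_k\ge\tau v$. Divide both points by $\exp(\sum_{l>k}v_l)\ge1$. Afterwards

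$$\begin{aligned}
&x_l\ge e^{(\tau-1)v},\quad y_l\le e^{2v}&&(l<k),\\
&x_k\le e^{-\tau v},\quad y_k=e^{-v},\\
&x_l=y_l\le e^{-\tau v}&&(l>k).
\end{aligned}$$

Consider the terms $|x_l-y_l|^p-x_l^p$.

- For $l<k$, the inequality $(1-u)^p\ge1-u$ on $[0,1]$ bounds the term below by $-y_lx_l^{p-1}\ge-e^{-2v}$.
- For $l=k$, the term is at least $y_k^p-2x_k^p\ge e^{-v}-2e^{-2v}$.
- For $l>k$, the term is at least $-e^{-p\tau v}\ge-e^{-2v}$.

Since $e^v\ge d+2$, their sum satisfies

$$D(x-y)-D(x)\ge e^{-v}-(d+1)e^{-2v}\ge e^{-2v}.$$

Also $D(x)\ge e^{p(\tau-1)v}\ge de^{2pv}\ge D(y)$.

Undoing the division can only increase the margin. So the original points satisfy (2.2) with margin $e^{-2\tau^q}$, and their coordinates lie in $[e^{-\tau^q},e^{2\tau^q}]$. Multiply them by $e^{-3\tau^q}$ and take $w=e^{-5\tau^q}$. $\blacksquare$

The next lemma is quoted without proof.

**Lemma 3.** (a) (McDiarmid, 1989.) Let $Z$ be a function of independent random elements which changes by at most $u_j$ when the $j$th element is changed. Then $P(|Z-EZ|\ge t)\le2\exp(-2t^2/\sum u_j^2)$ for $t>0$.

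(b) (Hoeffding, 1963, Theorem 4.) If $Z$ is the sum of $k$ terms drawn at random without replacement from $v_1,\dots,v_n$, then $Ee^{\lambda Z}\le(n^{-1}\sum_je^{\lambda v_j})^k$.

**Lemma 4.** Let $\eta>0$, $\delta_n>0$ and $n\delta_n^d\to\infty$. Outside a negligible event,

$$F\{x:\|x-X_n'(x)\|>\delta_n\}\le\eta.$$

**Proof.** Take a cube of mass at least $1-\eta/2$ and split it into $\lfloor(\eta n/4)^{1/d}\rfloor^d$ equal subcubes. For large $n$ their diameters are less than $\delta_n$. The probability that some union of subcubes of mass exceeding $\eta/2$ contains no sample point is at most $2^{\eta n/4}e^{-\eta n/2}\le e^{-\eta n/4}$. $\blacksquare$

The following lemma takes the place of Lemma 5 and inequality (3.12) of Bai (1985). The idea of bounding the total mass of the largest cells is his. The counting is a sample compression argument, as in Littlestone and Warmuth (1986).

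**Lemma 5.** Let $h$ be a modulus, $Q_F\le h$ and $\eta>0$. Outside a negligible event determined by $X_1,\dots,X_n$, the following holds. For every Borel partition $V_1,\dots,V_n$ of $R^d$ such that $X_j$ is a nearest sample point of each $x\in V_j$, we can write $F(V_j)=u_j+u_j'$ with $u_j,u_j'\ge0$ and

$$\sum_ju_j^2\le C_1/a_n,\qquad\sum_ju_j'\le\eta.\tag{2.3}$$

**Proof.** Write $a=a_n$, $r=r_n$ and $\Omega=\{r/2\le|x|\le\Gamma(r)r/2\}$. Divide $V_j$ into the near part, where $|x-X_j|<r/2$, the middle part, where $x-X_j\in\Omega$, and the remaining far part.

Each near part has mass at most $h(r)=1/a$, so the squares of these masses sum to at most $1/a$. Since

$$n(\Gamma(r)r)^d=nh(r)\Gamma(r)^{d-1}\ge\Gamma(r)^{d-1}\to\infty,$$

Lemma 4 shows that the far parts have total mass at most $\eta/2$ outside a negligible event.

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the masses of the middle parts. By Lemma 1 and (1.4), $\Omega$ splits into at most $C_0n/a$ $\omega$-cones $K_l$. For $S\subset S'\subset\{1,\dots,n\}$, let $W(S,S')$ be the union, over $j\in S$ and all $l$, of the sets

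$$\{x\in X_j+K_l:\ \|x-X_j\|<\|X_t-X_j\|\text{ for all }t\in S'\text{ with }X_t\in X_j+K_l\}.$$

This union is determined by $(X_t)_{t\in S'}$.

Given $S$ of size $k$, form $S'$ by adding, for each $j\in S$ and each occupied set $X_j+K_l$, the index of a sample point in that set closest to $X_j$. Then $\#S'\le zn$, where $z=(C_0+1)k/a$, and $W(S,S')$ contains no sample point. It does contain the middle part of $V_j$ for each $j\in S$. Indeed, if $x,X_t\in X_j+K_l$ and $\|X_t-X_j\|\le\|x-X_j\|$, then $\|x-X_t\|<\|x-X_j\|$, so $x\notin V_j$.

Choose an absolute constant $z_0\in(0,1/2]$ such that $z\log(2e/z)\le z^{2/3}/4$ for $z\le z_0$, and suppose that $z\le z_0$. There are at most $(2e/z)^{zn}$ pairs $S\subset S'$ with $\#S'\le zn$. For a fixed pair, condition on $(X_t)_{t\in S'}$. The probability that $W(S,S')$ has mass exceeding $z^{2/3}$ and misses the other sample points is at most $\exp(-z^{2/3}n/2)$. Hence $w_{(1)}+\dots+w_{(k)}\le z^{2/3}$ outside an event of probability at most $\exp(-z^{2/3}n/4)$. If $z>z_0$, the same sum is at most $1\le(z/z_0)^{2/3}$.

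Taking a union over $k$, we see that for each fixed $\kappa>0$, outside a negligible event,

$$w_{(1)}+\dots+w_{(k)}\le C_2(k/a)^{2/3}\qquad(\kappa a\le k\le n).\tag{2.4}$$

Choose $\kappa$ with $C_2(2\kappa)^{2/3}\le\eta/2$, and put $k_0=\lceil\kappa a\rceil$. For large $n$ the $k_0$ largest middle parts have total mass at most $\eta/2$. Assign these and the far parts to the $u_j'$, and everything else to the $u_j$.

For $k>k_0$ we have $w_{(k)}\le\min(C_2a^{-2/3}k^{-1/3},1/k)$. Summing separately over $k\le a$ and $k>a$ gives $\sum_{k>k_0}w_{(k)}^2\le(3C_2^2+2)/a$. Together with the bound for the near parts, this proves (2.3). $\blacksquare$

We now turn to the examples. Their building block is a configuration in which one sample point can be the nearest neighbor of many unoccupied cubes at once.

**Lemma 6.** For integers $1\le H\le N$ there are disjoint closed cubes $A_1,\dots,A_N$ (*outer* cubes) and $B_1,\dots,B_H$ (*inner* cubes) in $(0,1)^d$, with a common side $\sigma$ satisfying $m(\sigma^{-d})\le C_3N$, and with the following property. If $x\in A_i$ and $y\in B_k$, then $\|x-y\|<\|x-y'\|$ whenever $y'$ lies in another outer cube, or in $B_{k'}$ with $k'>k$, or outside $(0,1)^d$.

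**Proof.** Take $w$ and $z_i$ from Lemma 2. Put $g=(w/2)^{1/p}/N$ and $y_k=(-kg,0,\dots,0)$, $k\le H$. For $j\ne i$,

$$D(z_i-y_k)\le D(z_i)+w/2\le D(z_i-z_j)-w/2.$$

The first coordinate of $z_i-y_k$ lies in $(0,1]$, so $D(z_i-y_{k+1})\ge D(z_i-y_k)+pg$. Both margins are at least $pg$, and any two of the $N+H$ points are at $D$-distance at least $g$.

Center the outer cubes at the $z_i$ and the inner cubes at the $y_k$, with side $\sigma_0=(pg/(5d))^{1/p}$. Moving two points within their cubes changes their $D$-distance by at most $2d\sigma_0^p<pg/2$. So the cubes are disjoint and the comparisons persist.

All the cubes lie in $[-1,1]^d$. Apply the map $x\mapsto(\frac12,\dots,\frac12)+x/(10\gamma)$. Their union then has diameter at most $1/5$ and distance at least $2/5$ from the complement of $(0,1)^d$. Finally, $\sigma=\sigma_0/(10\gamma)$ satisfies $\log(1/\sigma)\le C\log(N/w)$, which gives the bound on $m(\sigma^{-d})$. $\blacksquare$

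We nest these configurations, in the spirit of Preiss (1979) and Pestov (2025), while controlling $Q_F$. Start with $\mathcal C_0=\{[0,3]^d\}$. At stage $j\ge1$, cut every cube of $\mathcal C_{j-1}$ into $u^d$ equal subcubes, called *blocks*, for some integer $u\ge2$. Let $M_j$ be the total number of blocks. Put into each block a scaled copy of the configuration of Lemma 6 with parameters $N_j,H_j$. The resulting cubes form $\mathcal C_j$.

Let $F$ be the probability measure which, for every $j$, gives each cube of $\mathcal C_j$ the mass

$$\pi_j=\frac1{M_j(N_j+H_j)}.$$

By Lemma 6, samples from $F$ a.s. have the following property at every stage.

$(*)$ If $x$ lies in an unoccupied outer cube and its block has an occupied inner cube, then $X_n'(x)$ lies in the first occupied inner cube of that block.

**Lemma 7.** There is $c_0\in(0,1)$ with the following property. Let $h$ be a modulus, and at each stage take $\rho_j>0$ sufficiently small in terms of $h$ and the earlier stages. Then $M_j$ can be chosen so that

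$$3^d\le M_jh(\rho_j)\le6^d.\tag{2.5}$$

If, in addition, $1\le H_j\le N_j\le c_0m(\Gamma(\rho_j))$ for all $j$, then $Q_F\le h$.

**Proof.** Successive possible values of $M_j$ have ratio at most $2^d$, so (2.5) can be met when $\rho_j$ is small.

Let $f_j$ be the reciprocal of the total volume of $\mathcal C_j$. Then $f_0=3^{-d}$ and $f_j\le f_{j-1}\sigma_j^{-d}$, where $\sigma_j$ is the side in Lemma 6. Take $c_0=1/(2C_3+2)$. Since $m(\sqrt u)/m(u)\to1$ as $u\to\infty$, for small $\rho_j$ we have $m(\sigma_j^{-d})<m(\Gamma(\rho_j)^{1/2})$, and also $3^df_{j-1}\le\Gamma(\rho_j)^{1/2}$. Therefore

$$3^df_j\le\Gamma(\rho_j).\tag{2.6}$$

Let $l_j$ be the side of a block of stage $j$. Its mass is $1/M_j=f_{j-1}l_j^d$. Let $U$ be a cube of side $r\le1$. The blocks of stage $j$ that meet $U$ lie in a cube of side $r+2l_j$, so

$$F(U)\le f_{j-1}(r+2l_j)^d.\tag{2.7}$$

If $r\ge l_1$, this gives $F(U)\le r^d\le h(r)$. If $l_{j+1}\le r<l_j$, then (2.7) at stages $j$ and $j+1$, with (2.5) and (2.6), gives

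$$F(U)\le\min\{3^d/M_j,\ 3^df_jr^d\}\le\min\{h(\rho_j),\ \Gamma(\rho_j)r^d\}\le h(r).$$

The last step uses the monotonicity of $h$ when $r\ge\rho_j$, and that of $\Gamma$ when $r\le\rho_j$. $\blacksquare$

In the examples, $X$ has the distribution $F$ just constructed, and $\theta$ is independent of $X$ with $P(\theta=1)=2/3$ and $P(\theta=2)=1/3$. Thus

$$R=\tfrac49,\qquad L_n=\tfrac13+\tfrac13F\{x:\theta_n'(x)=2\}.\tag{2.8}$$

**Lemma 8.** In such an example, let $1\le k\le H_j$ be an integer for which $n=1/(k\pi_j)$ is an integer. For $0<\epsilon\le1/270$ and either sign,

$$P(\pm(L_n-R)\ge\epsilon)\ge\epsilon^2\exp(-C_4\epsilon^2M_j).$$

**Proof.** We omit the index $j$. Let $B$ be the union of the first $k$ inner cubes of all blocks, so $F(B)=M/n$. By $(*)$,

$$\begin{aligned}
P(X_n'(X)\in B)&\ge\frac N{N+H}\big[(1-\pi)^n-(1-\pi-1/n)^n\big]\\
&\ge\tfrac12(1-\pi)^n\big[1-(1-1/n)^n\big]\ge\tfrac18(1-e^{-1})>\tfrac1{15},
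\end{aligned}$$

where we used $n\le1/\pi$ and $\pi\le1/2$.

Let $P'$ be the law of an iid. sample with the same $F$, in which the conditional probability of label 2 is changed to $1/3+\xi$ on $B$, where $\xi=\pm90\epsilon$. Keep $L_n$ as the function of the sample given by (2.8). Then

$$E'L_n-R=\frac\xi3P(X_n'(X)\in B),$$

so $E'[\pm(L_n-R)]\ge2\epsilon$. As $|L_n-R|\le1$, the event $G=\{\pm(L_n-R)\ge\epsilon\}$ has $P'(G)\ge\epsilon$. By the Cauchy–Schwarz inequality,

$$\epsilon^2\le P(G)\,E\Big(\frac{dP'}{dP}\Big)^2=P(G)\Big(1+\frac92\xi^2\frac Mn\Big)^n\le P(G)e^{9\xi^2M/2}.\qquad\blacksquare$$

## 3. THE MAIN RESULTS

**Theorem 3.1.** Let $d\ge2$ and $0<p<1$. There are constants $b_1,b_2>0$, depending only on $p$ and $d$, such that the following holds for every modulus $h$, with $a_n$ given by (1.4).

(i) For every distribution in $\mathcal D(h)$, every $\epsilon>0$ and all sufficiently large $n$,

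$$P(|L_n-R|\ge\epsilon)\le\exp(-b_1\epsilon^2a_n).\tag{3.1}$$

(ii) There are a distribution in $\mathcal D(h)$, with $\theta$ independent of $X$, and a sequence $n_j\to\infty$ such that for every $0<\epsilon\le1/270$, either sign and all sufficiently large $j$,

$$P(\pm(L_{n_j}-R)\ge\epsilon)\ge\exp(-b_2\epsilon^2a_{n_j}).\tag{3.2}$$

**Proof.** (i) Following Bai, we compare $L_n$ with $T_n=E(L_n\mid X_1,\dots,X_n)$. Put $\eta=\epsilon/8$. By (1.1),

$$|T_n-R|\le\int\max_i|P_i(x)-P_i(X_n'(x))|\,F(dx).$$

By a.e. continuity there is $\delta>0$ such that, for all $x$ outside a set of mass at most $\eta$, $\|y-x\|\le\delta$ implies $\max_i|P_i(x)-P_i(y)|\le\eta$. Lemma 4 then gives $|T_n-R|\le3\eta$ outside a negligible event.

Write $\int_{V_{nj}}P_{\theta_j}dF=F(V_{nj})Y_j$, with $Y_j=0$ if $F(V_{nj})=0$. Given $X_1,\dots,X_n$, the $Y_j$ are independent and lie in $[0,1]$. Outside the negligible event of Lemma 5,

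$$|L_n-T_n|\le\eta+\Big|\sum_ju_j\big(Y_j-E(Y_j\mid X_1,\dots,X_n)\big)\Big|.$$

Apply Lemma 3(a) conditionally to the last sum, with $t=\epsilon/2$. For some $b'>0$ and all large $n$ we obtain

$$P(|L_n-R|\ge\epsilon)\le2\exp\big(-\epsilon^2a_n/(2C_1)\big)+e^{-b'n}.$$

Since $a_n\to\infty$ and $a_n=o(n)$, (3.1) follows with $b_1=1/(4C_1)$.

(ii) Use Lemma 7 with $\rho_j\to0$, $H_j=1$ and $N_j=\lfloor c_0m(\Gamma(\rho_j))\rfloor$. The example belongs to $\mathcal D(h)$. Put

$$n_j=1/\pi_j=M_j(N_j+1),\qquad\nu_j=m(\Gamma(\rho_j))/h(\rho_j).$$

Then $n_j\ge c_0\nu_j$ and $a_{\nu_j}=1/h(\rho_j)$. The monotonicity of $a_\nu$ and of $a_\nu/\nu$, together with (2.5), gives

$$a_{n_j}\ge c_0a_{\nu_j}\ge c_06^{-d}M_j.$$

Lemma 8 with $k=1$ now yields (3.2) with $b_2=2\cdot6^dC_4/c_0$. The factor $\epsilon^2$ is absorbed for large $j$. $\blacksquare$

In particular, $L_n\to R$ in probability whenever $F$ is nonatomic and the $P_i$ are a.e. continuous. Almost sure convergence needs more.

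**Theorem 3.2.** Let $d\ge2$ and $0<p<1$. Let $h$ be a modulus, and put

$$\Delta=\limsup_{r\to0}h(r)\log_4(1/r)\in[0,\infty].$$

(i) For every distribution in $\mathcal D(h)$, $\limsup_n|L_n-R|\le C\sqrt\Delta$ a.s.

(ii) If $\Delta>0$, some distribution in $\mathcal D(h)$, with $\theta$ independent of $X$, satisfies $\limsup_n(L_n-R)\ge c\min(1,\sqrt\Delta)$ a.s.

Consequently $L_n\to R$ a.s. for all distributions in $\mathcal D(h)$ if and only if $\Delta=0$.

**Proof.** (i) Assume that $\Delta<\infty$. If $a_n\le\sqrt n$, then $m(r_n^{-d})\ge m(\Gamma(r_n))\ge\sqrt n$. For large $n$ this implies $\log\log n\le2\log_4(1/r_n)$. Since $a_n=1/h(r_n)$, it follows that

$$\limsup_n\frac{\log\log n}{a_n}\le2\Delta.$$

Fix $\eta>\sqrt{2\Delta/b_1}$ and put $n_i=\lceil(1+\eta)^i\rceil$. Then

$$\sum_i\exp(-b_1\eta^2a_{n_i})<\infty.\tag{3.3}$$

By (3.1) and the Borel–Cantelli lemma, a.s. $|L_{n_i}-R|<\eta$ for all large $i$.

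It remains to control the sample sizes between $n'=n_i$ and $n=n_{i+1}$. Put

$$Z_i=F\Big\{x:\min_{t\le n}\|x-X_t\|<\min_{t\le n'}\|x-X_t\|\Big\}.$$

For $x$ outside this set the nearest neighbor does not change between times $n'$ and $n$. Hence $|L_t-L_{n'}|\le Z_i$ for $n'\le t\le n$.

The points $X_1,\dots,X_n$ are a.s. distinct. Let $V_1,\dots,V_n$ be their cells when ties go to the lexicographically smallest point. Then $Z_i\le\sum_{j>n'}F(V_j)$. Put $\lambda=\eta a_n/C_1$ and $v_j=\min(F(V_j),1/\lambda)$. By Lemma 5, outside a negligible event,

$$\sum_j(F(V_j)-v_j)\le\sum_ju_j'+\lambda\sum_ju_j^2\le2\eta.$$

Given the unordered set $\{X_1,\dots,X_n\}$, the $v_j$ with $j>n'$ are drawn at random without replacement. We use Lemma 3(b), the inequality $e^y\le1+2y$ on $[0,1]$, and $\sum v_j\le1$. For large $i$ we have $n-n'\le\eta n$, and so

$$E\exp\Big(\lambda\sum_{j>n'}v_j\Big)\le(1+2\lambda/n)^{n-n'}\le e^{2\eta\lambda}.$$

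Therefore $P(Z_i>5\eta)\le\exp(-\eta^2a_n/C_1)+e^{-b'n}$, which is summable in $i$ by (3.3). Thus $\limsup|L_n-R|\le6\eta$ a.s., and (i) follows.

(ii) We arrange that each stage of the construction provides many nearly independent chances for a deviation. Put $\delta=\min(1,\Delta)/2$ and

$$\epsilon=\sqrt\delta\,\min\{1/270,\ (4\cdot6^dC_4)^{-1/2}\}.$$

In Lemma 7 choose $\rho_j\to0$ with $h(\rho_j)\log_4(1/\rho_j)\ge\delta$. Fix a stage, omit its index, and write $y=\log_3(1/\rho)$. By (2.5), $M\le6^d(\log y)/\delta$, so

$$\exp(-C_4\epsilon^2M)\ge y^{-1/4}.\tag{3.4}$$

Take

$$I=\lceil\sqrt y\rceil,\qquad q=I^2,\qquad H=q^{2I},\qquad N=q^{2I+2}-H.$$

As $\rho\to0$ we have $\log N=o(y)$. For small $\rho$ we also have $h(\rho)\ge\rho$, hence $\Gamma(\rho)\ge1/\rho$ and $m(\Gamma(\rho))\ge e^y$. Thus $H\le N\le c_0m(\Gamma(\rho))$ when $\rho$ is small, and the example belongs to $\mathcal D(h)$.

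Divide the beginning of the sample into consecutive batches of sizes $t_i=Mq^{2i+1}$, $i=1,\dots,I$. Put $n_0=0$, $n_i=t_1+\dots+t_i$ and $k_i=q^{2(I-i)+1}$. Then

$$t_ik_i\pi=1,\qquad qk_i\le H,\qquad n_{i-1}\le2t_i/q^2,\qquad n_i\pi\le2/q.$$

Let $\tilde L_i$ be the posterior error probability of the NN rule trained on batch $i$ alone. These variables are independent. By Lemma 8 and (3.4),

$$P(\tilde L_i<R+\epsilon\text{ for all }i\le I)\le\exp(-\epsilon^2y^{1/4}).\tag{3.5}$$

By $(*)$, the nearest neighbor of $X$ among the first $n_i$ points belongs to batch $i$, unless one of the following occurs.

- $X$ lies in an inner cube. This has probability $q^{-2}$.
- The cube containing $X$ is occupied. This has probability at most $2/q$.
- The first $qk_i$ inner cubes of its block contain no point of batch $i$. This has probability at most $e^{-q}$.
- Those cubes contain a point of an earlier batch. This has probability at most $2/q$.

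Hence $E|L_{n_i}-\tilde L_i|\le6/q$. By Markov's inequality and (3.5),

$$P(L_n\ge R+\epsilon/2\text{ for some }n\ge M)\ge1-\exp(-\epsilon^2y^{1/4})-\frac{12}{I\epsilon}.$$

Along the stages, $M$, $y$ and $I$ tend to infinity. So a.s. $L_n\ge R+\epsilon/2$ for infinitely many $n$. $\blacksquare$

Our last result shows that, for power moduli, (3.2) cannot hold for all large sample sizes. The upper logarithmic density of a set $S$ of positive integers is $\limsup_k(\log k)^{-1}\sum_{n\in S,\,n\le k}1/n$.

**Theorem 3.3.** Let $d\ge2$ and $0<p<1$. Suppose that the $P_i$ are continuous $F$-a.e. and that $Q_F(r)=O(r^\alpha)$ for some $\alpha>0$. For all $\epsilon,\delta\in(0,1)$ there is $b>0$, depending also on the distribution, such that

$$P(|L_n-R|\ge\epsilon)\le e^{-bn}$$

for all $n$ outside a set of upper logarithmic density at most $\delta$.

**Proof.** We apply bounded differences with nonrandom radii, as in Devroye, Györfi and Lugosi (1996, Chapter 11), with a doubling condition in place of the cones.

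Put $\eta=\epsilon/8$, $\tau=\log(1/\eta)$ and $U(x,r)=\{y:|y-x|\le r\}$. For $n>\tau$, let $\rho(x)$ be the least integer power of 2 with $F(U(x,\rho(x)))\ge\tau/n$. For a constant $J>1$ to be chosen, put

$$G_n=\{x:\ \rho(x)\le1,\ F(U(x,2\gamma\rho(x)))\le J\tau/n\}.$$

We first show that $F(G_n^c)\le\eta$ for most $n$. The mass of $\{\rho>1\}$ tends to zero. Let $x\notin G_n$ belong to the support of $F$, with $\rho(x)=2^{-i}\le1$. The bound on $Q_F$ gives $i\le A\log n$, where $A$ depends only on $F$. Moreover,

$$q_i(x):=\frac{F(U(x,2^{1-i}\gamma))}{F(U(x,2^{-i-1}))}>J,$$

and $\tau/n$ lies between the denominator and the numerator. For fixed $x$ and $i$, the sum of $1/n$ over all such $n$ is therefore at most $1+\log q_i(x)\le2q_i(x)/\sqrt J$.

Take a grid of side $2^{-i-1}$. The denominator of $q_i(x)$ is at least the mass of the grid cube containing $x$. The numerator is at most the mass of the grid cubes within $C$ steps of it. Summing over grid cubes gives $\int q_i\,dF\le C$. Consequently

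$$\sum_{\tau<n\le k}\frac{F(G_n^c)}n\le\big(CAJ^{-1/2}+o(1)\big)\log k.$$

Fix $J$ so large that $\{n:F(G_n^c)>\eta\}$ has upper logarithmic density at most $\delta$.

Now let $F(G_n^c)\le\eta$. Put

$$G_n'=\{x\in G_n:\|x-X_n'(x)\|\le\gamma\rho(x)\},$$

$$L_n^*=\int_{G_n'}\big(1-P_{\theta_n'(x)}(x)\big)F(dx),\qquad Z_n=F(G_n\setminus G_n').$$

Then $0\le L_n-L_n^*\le Z_n+\eta$ and $EZ_n\le e^{-\tau}=\eta$.

A sample point at $y$ affects the integrands of $L_n^*$ and $Z_n$ only on the set $\{x\in G_n:|x-y|\le\gamma\rho(x)\}$. If $x^*$ maximizes $\rho$ on this set, the set lies in $U(x^*,2\gamma\rho(x^*))$, and so has mass at most $J\tau/n$. Changing one observation therefore changes $L_n^*$ and $Z_n$ by at most $2J\tau/n$.

By Lemma 3(a), outside an event of probability at most $4\exp(-n\eta^2/(2J^2\tau^2))$, we have $|L_n^*-EL_n^*|\le\eta$ and $Z_n\le2\eta$. Also $|EL_n^*-EL_n|\le2\eta$, and $|EL_n-R|\le\eta$ for large $n$ by Theorem 3.1(i). Together these give $|L_n-R|\le7\eta<\epsilon$. Discarding finitely many $n$ completes the proof. $\blacksquare$
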